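\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}
\title{\large\textbf{The critical model size and signal strength for hierarchical nonlocal priors in logistic regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical product moment (hyper-pMOM) prior is known to give strong selection consistency in high-dimensional logistic regression when the true model has fixed size and the candidate models contain $O\{(n/\log p)^{1/4}\}$ covariates. We extend this theorem and determine its limits. For fixed designs, we allow a diverging number of signals whose squares are as small as a multiple of $\log p/n$. For Gaussian designs with any well-conditioned covariance, we find the largest admissible model size, including its constant. It equals $h(\gamma)n/\log(p/n)$, where $h$ is an explicit function of the overall signal strength $\gamma$. Below this size the posterior probability of the true model tends to one. Above it, that probability is exponentially small, however diffuse the prior. We also show that the usual beta-min condition does not suffice for this prior. Our consistency results require $\sum_j\beta_{0,j}^{-2}=o(n\log p)$, the sum being over the nonzero coefficients, and consistency can fail once the sum exceeds a constant multiple of $n\log p$.
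\end{abstract}

\section{Introduction}\label{sec:intro}

Binary outcomes are routinely recorded together with far more covariates than subjects, and a basic task is then to decide which covariates matter. Penalized likelihood methods \citep{Tib,FanLi} return one sparse model. Bayesian methods \citep{GM} return a distribution over models. They have \emph{strong selection consistency} if the posterior probability of the true model tends to one.

Nonlocal priors \citep{JR10} have densities that vanish when a coefficient is zero, so the prior on the coefficients itself penalizes redundant covariates. Their consistency in linear regression was studied by \citet{JR12}, who introduced the product moment (pMOM) prior, and by \citet{Shin}. An Inverse-Gamma prior on the pMOM scale gives the hyper-pMOM prior \citep{Wu,CKG}. \citet{CL} proved that this prior, combined with a uniform prior on the models of size at most $m_n$, has strong selection consistency in logistic regression with $\log p=o(n)$.

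Their theorem has three main restrictions. The true model has fixed size, the squared signals are at least of order $\max(\log p/n,1/\log p)$, and $m_n=O\{(n/\log p)^{1/4}\}$. Later work weakened such conditions for local priors \citep{LCM,LiLu}. It does not cover nonlocal priors, and it gives sufficient conditions only.

We relax all three restrictions and show where consistency ends. Theorem \ref{thm:main} treats fixed designs and contains the theorem of \citet{CL}. Theorem \ref{thm:size}, our main result, shows that for Gaussian designs the posterior has a phase transition at $m_n=h(\gamma)n/\log(p/n)$. Theorem \ref{thm:weak} exhibits a second way to fail, which is caused by the nonlocal factor. This factor pushes each coefficient slightly away from zero, and the combined push on many weak signals can draw a redundant covariate into the model.

Section \ref{sec:method} recalls the model and the prior. Section \ref{sec:main} states the results and compares them with earlier work, and Section \ref{sec:disc} lists open questions. All proofs are in the supplement. Since the posterior is that of \citet{CL}, we refer to their paper for computation and numerical studies.

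\section{Methodology}\label{sec:method}

\subsection{Variable Selection in Logistic Regression}

Let $X\in\R^{n\times p}$ have rows $x_i^\top$ and columns $X_j$, and put $\psi(x)=\log(1+e^x)$. Given $X$, the responses $y_i\in\{0,1\}$ are independent with $P(y_i=1)=\psi'(x_i^\top\beta_0)$. With $\tilde y_i=2y_i-1$, the log-likelihood is
\[
L_n(\beta)=\sum_{i=1}^n\{y_ix_i^\top\beta-\psi(x_i^\top\beta)\}=-\sum_{i=1}^n\psi(-\tilde y_ix_i^\top\beta).
\]
A model is a set $k\subseteq\{1,\dots,p\}$, and $\R^k$ is the space of vectors in $\R^p$ that vanish outside $k$. The true model $t$ is the support of $\beta_0$. We write $s=|t|$ and $\bmin=\min_{j\in t}|\beta_{0,j}|$. All of these may depend on $n$.

\subsection{Hierarchical Nonlocal Priors}

Fix an integer $r\ge1$, put $\rho=r+1/2$, and let $U$ be a positive definite $p\times p$ matrix. The hyper-pMOM prior is
\begin{gather*}
\pi(\beta\mid\tau,k)=c_k\,\tau^{-\rho|k|}\exp\Big(-\frac{\beta^\top U\beta}{2\tau}\Big)\prod_{j\in k}\beta_j^{2r},\qquad\beta\in\R^k,\\
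\tau\sim\text{Inverse-Gamma}(\lambda_1,\lambda_2),\qquad \pi(k)\propto 1\{|k|\le m_n\},
\end{gather*}
where the normalizing constant $c_k$ does not depend on $\tau$. Integration over $\tau$ gives
\begin{equation}\label{eq:prior}
\pi(\beta\mid k)=c_k\frac{\Gamma(\rho|k|+\lambda_1)}{\Gamma(\lambda_1)}\,\frac{\lambda_2^{\lambda_1}}{Q(\beta)^{\rho|k|+\lambda_1}}\prod_{j\in k}\beta_j^{2r},\qquad Q(\beta)=\lambda_2+\frac{\beta^\top U\beta}{2}.
\end{equation}
For $|k|\le m_n$, the posterior probability $\pi(k\mid y)$ is proportional to the marginal likelihood
\[
m_k(y)=\int_{\R^k}e^{L_n(\beta)}\pi(\beta\mid k)\,d\beta .
\]

\section{Main Results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean norm, $x_-=\max(-x,0)$, and $\phi,\Phi$ for the standard normal density and distribution function. Let $\Delta_k=|k\setminus t|+|t\setminus k|$. Let $\cU(j)$ be the set of vectors with at most $j$ nonzero entries outside $t$. The Fisher information at the truth is $H=\sum_i\psi''(x_i^\top\beta_0)x_ix_i^\top$, and the negative logarithm of the Hellinger affinity between $\beta_0$ and $\beta_0+u$ is
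\[
D(u)=\sum_{i=1}^n\Big\{\tfrac12\psi(x_i^\top\beta_0)+\tfrac12\psi(x_i^\top\beta_0+x_i^\top u)-\psi\big(x_i^\top\beta_0+\tfrac12x_i^\top u\big)\Big\}.
\]
Finally, put $Q_0=Q(\beta_0)$, $B_n=(nQ_0)^\rho$ and
\[
K_n(M)=\sup\Big\{\frac1n\sum_{i=1}^n|x_i^\top u|^3:\ u\in\cU(Ms/\log p),\ \|u\|=1\Big\}.
\]
In the conditions below, $\lambda,\delta,a_1,a_2,a_3>0$ and $\theta\in[1/2,1)$ are arbitrary constants, and $A$ is a sufficiently large constant that depends only on these and on $r$.

\medskip
\noindent\textbf{Condition (B1)} $p\to\infty$, $m_n\ge\max(s,1)$ and $\max_j\|X_j\|^2\le2n$.

\smallskip
\noindent\textbf{Condition (B2)} $D(u)\ge\lambda n\|u\|^2/8$ for all $u\in\cU(m_n)$ with $n\|u\|^2\le Am_n\log p$.

\smallskip
\noindent\textbf{Condition (B3)} If $s\ge1$, then $(1-\theta)\lambda n\bmin^2\ge4(1+\delta)\log(sB_n^\theta)$.

\smallskip
\noindent\textbf{Condition (B4)} The shape $\lambda_1$ and the eigenvalues of $U$ lie in $[a_1,a_2]$. Moreover, $(n\lambda_2/m_n)^{\rho\theta}\ge p^{1+\delta}$ and $B_n\le p^{a_3}$.

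\smallskip
\noindent\textbf{Condition (B5)} Either (i) $s=o(\log p)$, or (ii) $U=I_p$, $n\bmin^2\ge A\log p$ and, for every fixed $M$,
\[
\sum_{j\in t}\beta_{0,j}^{-2}+K_n(M)^2s^2=o(n\log p).
\]

Since $D(u)$ is approximately $u^\top Hu/8$ for small $u$, Condition (B2) is a sparse eigenvalue bound that is required to persist in a neighborhood of $\beta_0$. We assume neither bounded entries nor an upper bound on sparse eigenvalues.

The quantity $B_n$ is roughly the factor by which the prior penalizes one more covariate. Condition (B4) makes it polynomial in $p$, so (B3) is a beta-min condition of the standard order $\log p/n$.

Condition (B5) holds automatically for fixed $s$. When $K_n(M)$ is bounded, case (ii) allows $s^2=o(n\log p)$. The bound on $\sum_j\beta_{0,j}^{-2}$ follows from the beta-min condition if $s=o(\log^2p)$, and is a separate requirement otherwise.

\subsection{Model Selection Consistency}

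\begin{theorem}[Localization]\label{thm:loc}
Under Conditions (B1)--(B4), there is a constant $M$ such that
\[
\frac{\pi\big(\Delta_k\log p+n\|\beta-\beta_0\|^2>Ms+\sqrt{\log p}\ \big|\ y\big)}{\pi(t\mid y)}\toP0 .
\]
\end{theorem}

Thus the posterior makes at most of order $s/\log p$ selection errors. Condition (B5) removes them.

\begin{theorem}[Strong selection consistency]\label{thm:main}
Under Conditions (B1)--(B5), $\pi(t\mid y)\toP1$.
\end{theorem}

Posterior ratio consistency, $\max_{k\ne t}\pi(k\mid y)/\pi(t\mid y)\toP0$, is an immediate consequence. In the next statement we read the assumptions of \citet{CL} as their proof uses them: $s\le m_n$, and the lower eigenvalue bound holds on the models $k\cup t$ with $|k|\le m_n$.

\begin{corollary}[Bounded designs]\label{cor}
Suppose that $\max_{i,j}|x_{ij}|=O(1)$, $m_n^2\log p=o(n)$ and $u^\top Hu\ge\lambda_0n\|u\|^2$ on $\cU(m_n)$. Then (B2) holds for every $\lambda<\lambda_0$ and all large $n$. Furthermore, the assumptions of Theorem 3.3 of \citet{CL} imply (B1)--(B5).
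\end{corollary}

In the setting of that theorem, the admissible model size therefore grows from $O\{(n/\log p)^{1/4}\}$ to $o\{(n/\log p)^{1/2}\}$, and the term $1/\log p$ leaves the beta-min condition.

\subsection{Limits of Consistency}

For Gaussian designs we can say exactly how large $m_n$ may be. Probabilities now refer to $(X,y)$.

\medskip
\noindent\textbf{Condition (G1)} The $x_i$ are independent $N_p(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$ for a constant $\kappa$. Moreover, $p\ge n^{1+\delta}$, $1\le s\le m_n$, $s\log p=o(n)$ and $\gamma_n=(\beta_0^\top\Sigma\beta_0)^{1/2}\to\gamma\in[0,\infty)$.

\smallskip
\noindent\textbf{Condition (G2)} $U=I_p$, $\lambda_1\in[a_1,a_2]$ and $p^{1+\delta}\le\lambda_2^\rho\le p^{a_3}$.

\medskip
Condition (G2) includes the hyperparameters used by \citet{CL} in their numerical work. Let $V$ have density $2\phi(v)\psi'(\gamma v)$, and define
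\[
h(\gamma)=\inf_{\alpha\in\R}\E\{-\log\Phi(\alpha V)\},\qquad m_n^*=\frac{h(\gamma)\,n}{\log(p/n)} .
\]
The number $h(\gamma)$ is the expected log-loss of the best probit approximation to the true logistic model. It is positive because $V$ takes both signs, and $h(\gamma)\le h(0)=\log2$.

\begin{theorem}[Critical model size]\label{thm:size}
Assume (G1) and (G2), and fix $\epsilon\in(0,1/2)$. Let $A'$ be a sufficiently large constant.
\begin{itemize}
\item[(a)] If $m_n\le(1-\epsilon)m_n^*$, $n\bmin^2\ge A'\log p$ and $\sum_{j\in t}\beta_{0,j}^{-2}=o(n\log p)$, then $\pi(t\mid y)\toP1$.
\item[(b)] If $m_n\ge(1+\epsilon)m_n^*$, then for some $c>0$, with probability tending to one,
\[
\pi(t\mid y)\le e^{-cn}\max_k\pi(k\mid y).
\]
This remains true for every $U$ with eigenvalues in $[a_1,a_2]$ and every $\lambda_2\ge e^{-o(n)}$.
\end{itemize}
\end{theorem}

The transition occurs where the two classes first become separable by a sparse hyperplane. In a separating model, the likelihood is close to one far out along a cone of coefficients. The prior probability of a cone does not depend on the scale, so increasing $\lambda_2$ cannot penalize such a model. In particular, the choices $m_n=n$ and $m_n=p$ are always inconsistent under (G1) and (G2).

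The next theorem shows that the order $n\log p$ in the second signal condition cannot be increased. Here $e_l$ is the $l$th coordinate vector.

\begin{theorem}[Many weak signals]\label{thm:weak}
Assume (G1) and (G2) with $m_n>s$, $\beta_{0,j}=\bmin$ for all $j\in t$, and
\[
\Sigma=I_p+\tfrac12(we_l^\top+e_lw^\top),\qquad w=\beta_0/\|\beta_0\|,\quad l\notin t .
\]
If $n\bmin^2\ge A'\log p$ and $\sum_{j\in t}\beta_{0,j}^{-2}\ge A'n\log p$ for a sufficiently large constant $A'$, then $\pi(t\mid y)\toP0$.
\end{theorem}

The eigenvalues of this $\Sigma$ lie in $[1/2,3/2]$. For signals of equal size, Theorems \ref{thm:size}(a) and \ref{thm:weak} show that once $s\gg\log^2p$, the critical order of $n\bmin^2$ over well-conditioned designs is $s/\log p$ rather than $\log p$. For example, take $p=n^2$, $s=\lfloor n^{1/4}\rfloor$ and $\bmin^2=n^{-7/8}$. The posterior is inconsistent, although $s^3\log p=o(n)$ and the signals exceed the usual beta-min level by a power of $n$.

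\subsection{Comparison with Existing Work}

The closest result is Theorem 3.3 of \citet{CL}, which Corollary \ref{cor} recovers. Among the other results for hyper-pMOM priors, \citet{Wu} keep $p$ fixed and \citet{CKG} treat linear regression.

The strongest results we know for other priors in generalized linear models are those of \citet{LCM} and \citet{LiLu}, who both reach squared signals of order $\log p/n$. \citet{LCM} use a data-dependent Gaussian prior and a fractional likelihood. They require $s^3\log p=o(n)$, and for logistic regression with Gaussian design they verify their conditions when $m_n\log p=o(n^{2/3})$. \citet{LiLu} use positive slab densities that are nearly flat around $\beta_0$, with a complexity prior in place of a bound on the model size. Their rates for logistic regression are $s^2\log p=o(n)$ and $s^3=o(n\log p)$, under moment conditions on the design comparable to $K_n(M)=O(1)$. Our sparsity requirement $s^2=o(n\log p)$ is weaker than each of these. We are not aware of an earlier counterpart of Theorem \ref{thm:size} or Theorem \ref{thm:weak}.

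Separation thresholds for a single model are due to \citet{Cover} and \citet{CS}. The order of $m_n^*$, though not its constant, is suggested by the Vapnik--Chervonenkis dimension of sparse linear classifiers \citep{AG}.

Several ideas in the proofs have precedents. Fractional moments of marginal likelihoods appear in \citet{Walker}, and \citet{LiLu} use fractional moments to sum posterior odds. That Gaussian approximation within one model depends on $s^2/n$ rather than $s^3/n$ is known from \citet{Kat}. Our separating hyperplane is built one column at a time, as in the sparse regression encoder of \citet{VST}. We replace their squared error by a conditional probability of success, and we handle dependent columns by an inequality of \citet{CDP}.

\section{Discussion}\label{sec:disc}

With a uniform prior on models, the bound $m_n$ is an essential part of the hyper-pMOM method in logistic regression. Under the assumptions of Theorem \ref{thm:size}(a) on the design and signals, any choice with $s\le m_n=o(n/\log p)$ is safe, and it needs no knowledge of $\gamma$.

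We have not determined the behavior when $m_n/m_n^*\to1$, or the best constants in the two signal conditions. The exact threshold is proved for Gaussian designs only, and case (ii) of (B5) is restricted to $U=I_p$. It would also be useful to know whether inverse moment priors fail in the manner of Theorem \ref{thm:weak}.

\newpage
\section*{Supplementary Material}

Throughout, $n$ is large, and $C,c$ are positive constants that may change from line to line. We abbreviate ``with probability tending to one'' to w.h.p. Standard tools (concentration inequalities, nets, symmetrization, contraction and Chevet's inequality) can be found in \citet{BLM} and \citet{Ver}. Four auxiliary lemmas are proved at the end.

We use $0<\psi''\le1/4$ and $|\psi'''|\le\psi''$. Write $u=\beta-\beta_0$, $S=\nabla L_n(\beta_0)$ and
\[
\ell(u)=L_n(\beta_0+u)-L_n(\beta_0)=S^\top u-\cK(u),\qquad J_k=e^{-L_n(\beta_0)}m_k(y).
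\]
For fixed $X$ we have $\cK(u)=\log\E e^{S^\top u}\ge0$, $\E e^{\ell(u)}=1$ and $\E e^{\ell(u)/2}=e^{-D(u)}$. Also $D(u)=\cK(u)/2-\cK(u/2)\le\cK(u)/2$.

\begin{proof}[Proof of Theorem \ref{thm:loc}]
The constants $C$ in this proof do not depend on $A$.

\emph{Step 1: the prior.} Rewrite \eqref{eq:prior} as
\begin{equation}\label{eq:factor}
\pi(\beta\mid k)=\Pi_k\,n^{|k|/2}\Big\{\frac{Q(\beta)}{Q_0}\Big\}^{-\rho|k|-\lambda_1}\prod_{j\in k\cap t}\Big(1+\frac{u_j}{\beta_{0,j}}\Big)^{2r}\prod_{j\in k\setminus t}(nu_j^2)^r,
\end{equation}
where
\[
\Pi_k=c_k\frac{\Gamma(\rho|k|+\lambda_1)}{\Gamma(\lambda_1)}\Big(\frac{\lambda_2}{Q_0}\Big)^{\lambda_1}B_n^{-|k|}\prod_{j\in k\cap t}(n\beta_{0,j}^2)^r .
\]
By (B3) and (B4), we have $n\bmin^2\ge1$, $n\lambda_2\ge m_n$, $B_n^\theta\ge p$ and $C^{-|k|}\le c_k\le C^{|k|}$. For $0\le j<m_n$, the ratio $\Gamma(\rho j+\rho+\lambda_1)/\Gamma(\rho j+\lambda_1)$ lies in $[c,Cm_n^\rho]$. Hence
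\begin{equation}\label{eq:ratio}
\frac{\Pi_k}{\Pi_t}\le\frac{c_k}{c_t}\,C^{\Delta_k}w_k,\qquad w_k=p^{-(1+\delta)|k\setminus t|/\theta}B_n^{|t\setminus k|}.
\end{equation}
Since $\|\nabla\log Q\|\le C\lambda_2^{-1/2}\le C(n/m_n)^{1/2}$, for $|k|\le m_n$ we have
\begin{equation}\label{eq:Q}
(\rho|k|+\lambda_1)\,|\log\{Q(\beta)/Q_0\}|\le C\{(|k|+1)n\}^{1/2}\|u\| .
\end{equation}
Each factor of the two products in \eqref{eq:factor} is at most $(1+\sqrt n|u_j|)^{2r}$. So for every fixed $\epsilon>0$,
\begin{equation}\label{eq:env}
\pi(\beta\mid k)\le C_\epsilon^{|k|+1}\,\Pi_k\,n^{|k|/2}e^{\epsilon n\|u\|^2}.
\end{equation}

\emph{Step 2: the true model.} Let $\mathcal C_k=\{v\in\R^k:\|v\|_\infty\le1/(2\sqrt n)\}$, a cube of volume $n^{-|k|/2}$. From $\ell(u+v)\ge\ell(u)+\nabla\ell(u)^\top v-\|Xv\|^2/8$ and (B1),
\begin{equation}\label{eq:cube}
n^{|k|/2}\int_{\mathcal C_k}\ell(u+v)\,dv\ge\ell(u)-|k|/48 .
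\end{equation}
Restrict the integral defining $J_t$ to $u\in\mathcal C_t$. By \eqref{eq:factor}, \eqref{eq:Q}, \eqref{eq:cube}, Jensen's inequality and (B4), for every $y$,
\begin{equation}\label{eq:Jt}
J_t\ge C^{-s-1}\Pi_t\ge p^{-C(s+1)} .
\end{equation}

\emph{Step 3: distant coefficients.} Let $R^2=Am_n\log p/(4n)$. By Hoeffding's inequality, $\|S\|_\infty\le(2n\log p)^{1/2}$ with probability at least $1-2/p$. On this event, for $u\in\cU(m_n)$ with $\|u\|=R$ and for $A$ large,
\[
\ell(u)\le2R(nm_n\log p)^{1/2}-\lambda nR^2/4\le-\lambda nR^2/8 .
\]
The final bound extends to $\|u\|\ge R$, because $\ell$ is concave and $\ell(0)=0$. There are at most $p^{2m_n}$ models. The region $\|u\|>R$ thus contributes at most $p^{(2-\lambda A/32)m_n}$ to $\sum_kJ_k$. By \eqref{eq:Jt}, this is $o(J_t)$ for $A$ large.

\emph{Step 4: nearby coefficients.} Let $f(u)=\ell(u)+2\epsilon n\|u\|^2$. With integrals over $\beta\in\R^k$, put
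\[
N_k=\int_{\|u\|\le R}e^{\ell(u)+\epsilon n\|u\|^2}\pi(\beta\mid k)\,d\beta,\qquad I_k=n^{|k|/2}\int_{\|u\|\le2R}e^{\theta f(u)}\,d\beta .
\]
Inequality \eqref{eq:cube} also holds for $f$, and $\mathcal C_k$ lies in the ball of radius $R$. Jensen's inequality gives $e^{\theta f(u)}\le e^{|k|}I_k$ whenever $\beta\in\R^k$ and $\|u\|\le R$. Writing $e^f=e^{(1-\theta)f}e^{\theta f}$ and using \eqref{eq:env}, we get $N_k\le C^{|k|+1}\Pi_kI_k^{1/\theta}$.

By H\"older's inequality, $\E e^{\theta\ell(u)}\le e^{-2(1-\theta)D(u)}$. Put $\lambda'=(1-\theta)\lambda/4-2\epsilon$. For small enough $\epsilon\le\delta/4$, Conditions (B2) and (B3) give
\[
\E I_k\le n^{|k|/2}\int_{\R^k}e^{-\lambda'n\|\beta-\beta_0\|^2}d\beta\le C^{|k|}(sB_n^\theta)^{-(1+\delta/2)|t\setminus k|}.
\]
Combining this with \eqref{eq:ratio} and \eqref{eq:Jt},
\[
\E(N_k/J_t)^\theta\le C^{s+1+\Delta_k}\,p^{-(1+\delta)|k\setminus t|}(sp^{\delta/2})^{-|t\setminus k|}.
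\]
At most $p^is^j$ models have $|k\setminus t|=i$ and $|t\setminus k|=j$. Since $x\mapsto x^\theta$ is subadditive,
\[
\E\Big(\sum_kp^{\epsilon\Delta_k}N_k/J_t\Big)^\theta\le C^{s+1}.
\]
So the contribution to $\sum_kJ_k/J_t$ of the region where $\|u\|\le R$ and $\Delta_k\log p+n\|u\|^2>T$ has $\theta$th moment at most $C^{s+1}e^{-\epsilon\theta T}$. This tends to zero for $T=Ms+\sqrt{\log p}$ with $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $Ms+\sqrt{\log p}<\log p$, then Theorem \ref{thm:loc} already excludes every $k\ne t$. This covers case (i). Passing to subsequences, we may therefore assume case (ii) and $s\ge c\log p$. Enlarge $M$ so that $Ms\ge\log p$ and Theorem \ref{thm:loc} holds with the threshold $Ms$. Put
\[
\mathcal N=\{k:|k|\le m_n,\ \Delta_k\log p\le Ms\},\qquad\mathcal B=\{u\in\cU(Ms/\log p):n\|u\|^2\le Ms\},
\]
and let $J_k'$ be the part of $J_k$ that comes from $u\in\mathcal B$. It suffices to show that $\sum_{k\in\mathcal N\setminus\{t\}}J_k'/J_t\toP0$.

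Set $\epsilon=\min(\delta,1)/8$, $\|u\|_H^2=u^\top Hu$ and $q(u)=S^\top u-\|u\|_H^2/2$. Letting $u\to0$ in (B2) gives $\|u\|_H^2\ge\lambda n\|u\|^2$ on $\cU(m_n)$. Also $H_{jj}\le n/2$, so $\lambda\le1/2$.

\emph{Step 1: a Lipschitz remainder.} On $\mathcal B$ define the nonrandom function
\[
G(u)=\{\ell(u)-q(u)\}-(\rho s+\lambda_1)\log\frac{Q(\beta_0+u)}{Q_0}+2r\sum_{j\in t}\log\max\Big(\Big|1+\frac{u_j}{\beta_{0,j}}\Big|,\frac12\Big).
\]
We bound the Lipschitz constants of its three terms.

A segment between two points of $\mathcal B$ lies in $\cU(2Ms/\log p)$, as does its unit direction $v$. At a point $z$ of the segment, the first term has directional derivative at most $\sum_i(x_i^\top z)^2|x_i^\top v|\le MsK_n(2M)$ in absolute value, by H\"older's inequality.

On the ball $n\|u\|^2\le Ms$ we have $\|u\|=o(\|\beta_0\|)$. Hence $Q/Q_0\to1$ uniformly there, and $\|\nabla\log Q\|\le4/\|\beta_0\|$. By the Cauchy--Schwarz inequality, $s/\|\beta_0\|\le(\sum_{j\in t}\beta_{0,j}^{-2})^{1/2}$. So the second term has Lipschitz constant at most $C(\sum_{j\in t}\beta_{0,j}^{-2})^{1/2}$. The same bound holds for the third, since $x\mapsto\log\max(|x|,1/2)$ is $2$-Lipschitz.

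By (B5), $G$ is therefore $(n\omega_n)^{1/2}$-Lipschitz for some $\omega_n=o(\log p)$. Extend it to $\R^p$ with the same constant.

\emph{Step 2: the score.} For a subspace $\mathcal V\subseteq\R^{t\cup k}$ with $k\in\mathcal N$, let
\[
W(\mathcal V)=\max_{\mathcal V}q=\tfrac12\max\{(S^\top v)^2:v\in\mathcal V,\ \|v\|_H=1\}.
\]
We claim that, with $C$ depending only on $\epsilon$,
\begin{equation}\label{eq:tail}
P\{W(\mathcal V)>x\}\le C^{\dim\mathcal V}e^{-(1-\epsilon)x},\qquad0\le x\le2Ms .
\end{equation}
For $v\in\mathcal V$ with $\|v\|_H^2\le4Ms$, we have $|\cK(v)-\|v\|_H^2/2|\le nK_n(M)\|v\|^3=o(\|v\|_H^2)$ uniformly, because $K_n(M)^2s/n\to0$. If $W(\mathcal V)>x$, then some $v$ in a fixed $(\epsilon/4)$-net of the $H$-unit sphere of $\mathcal V$ has $S^\top v\ge z=(1-\epsilon/4)\sqrt{2x}$. For each $v$ this has probability at most $e^{-z^2+\cK(zv)}\le e^{-(1-\epsilon)x}$, which proves \eqref{eq:tail}.

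Let $\hat u_k$ maximize $q$ on the affine space $\R^k-\beta_0$, and let $H_k$ be the principal submatrix of $H$ on $k$. For $a=k\setminus t$, put $W_a=q(\hat u_{t\cup a})-q(\hat u_t)$. This equals $W(\mathcal V)$ for the $H$-orthogonal complement $\mathcal V$ of $\R^t$ in $\R^{t\cup a}$, which has dimension $|a|$. Moreover, $\lambda n\|\hat u_t\|^2\le2W(\R^t)$, and $\lambda n\hat u_{t,j}^2\le2W(\operatorname{span}\{H_t^{-1}e_j\})$ for $j\in t$. Apply \eqref{eq:tail} with $x=\lambda Ms/8$, $x=2\log p$ and $x=2|a|\log p$, respectively, and take union bounds. For $M$ large and $A\ge64/\lambda$, w.h.p.,
\begin{equation}\label{eq:event}
n\|\hat u_t\|^2\le Ms/4,\qquad\|\hat u_t\|_\infty\le\bmin/4,\qquad W_a\le2|a|\log p\ \text{ for all }k\in\mathcal N .
\end{equation}
We work on this event.

\emph{Step 3: comparison of Gaussian integrals.} Let $\nu_k$ be the Gaussian law on $\R^k-\beta_0$ with density proportional to $e^q$. It has mean $\hat u_k$ and covariance $H_k^{-1}\preceq(\lambda n)^{-1}I$. Put
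\[
g_k=\int G\,d\nu_k,\qquad Z_k=n^{|k|/2}\int_{\R^k-\beta_0}e^{q}=(2\pi)^{|k|/2}\det(H_k/n)^{-1/2}e^{q(\hat u_k)} .
\]
Gaussian concentration gives $\int e^{x(G-g_k)}d\nu_k\le e^{x^2\omega_n/(2\lambda)}$ for all real $x$.

Under $\nu_t$, the events $n\|u-\hat u_t\|^2>Ms/4$, $\|u-\hat u_t\|_\infty>\bmin/4$ and $G<g_t-2(\omega_n/\lambda)^{1/2}$ have probabilities at most $4/(M\lambda)$, $2/p$ and $e^{-2}$. Outside them, $u\in\mathcal B$ and $1+u_j/\beta_{0,j}\ge1/2$ for all $j\in t$. So, for $M$ large, \eqref{eq:factor} yields
\begin{equation}\label{eq:low}
J_t\ge\tfrac12\Pi_tZ_t\exp\{g_t-2(\omega_n/\lambda)^{1/2}\}.
\end{equation}

Now let $k\in\mathcal N\setminus\{t\}$, $a=k\setminus t$, $v_k=\hat u_k-\hat u_t$ and $\epsilon'=\epsilon\lambda/16$. Since $\hat u_t$ vanishes on $a$,
\[
\int\prod_{j\in a}(nu_j^2)^{2r}d\nu_k\le C^{|a|}\int\exp\Big(\epsilon'n\sum_{j\in a}u_j^2\Big)d\nu_k\le C^{|a|}e^{2\epsilon'n\|v_k\|^2}.
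\]
Each $j\in t\setminus k$ contributes the constant $-2r\log2$ to $G$, and $(Q/Q_0)^{-\rho(|k|-s)}\le C^{\Delta_k}$ on $\mathcal B$. By \eqref{eq:factor} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:up}
J_k'\le C^{\Delta_k}\Pi_kZ_k\int e^G\prod_{j\in a}(nu_j^2)^rd\nu_k\le C^{\Delta_k}\Pi_kZ_k\exp\{g_k+\omega_n/\lambda+\epsilon'n\|v_k\|^2\}.
\end{equation}

To compare $g_k$ with $g_t$, let $\xi\sim N(0,H_{t\cup k}^{-1})$, and let $P_k,P_t$ be the $H$-orthogonal projections of $\R^{t\cup k}$ on $\R^k,\R^t$. Then $\hat u_k+P_k\xi\sim\nu_k$ and $\hat u_t+P_t\xi\sim\nu_t$. Also $\E\|(P_k-P_t)\xi\|_H^2=|k|+s-2\operatorname{tr}(P_kP_t)\le\Delta_k$. Hence
\[
|g_k-g_t|\le(n\omega_n)^{1/2}\big[\|v_k\|+\{\Delta_k/(\lambda n)\}^{1/2}\big]\le\epsilon'n\|v_k\|^2+C(\omega_n+\Delta_k).
\]
Adding one index multiplies $\det(H_k/n)$ by a Schur complement in $[\lambda,1/2]$, so $Z_k/Z_t\le C^{\Delta_k}e^{q(\hat u_k)-q(\hat u_t)}$. Put $d=\|\hat u_k-\hat u_{t\cup a}\|_H$. Then $\|v_k\|_H^2\le2d^2+4W_a$, and therefore
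\[
q(\hat u_k)-q(\hat u_t)=W_a-d^2/2\le W_a-\epsilon d^2/2\le(1+\epsilon)W_a-4\epsilon'n\|v_k\|^2 .
\]

\emph{Step 4: summation.} Since $U=I_p$, we have $c_k/c_t\le C^{\Delta_k}$. By \eqref{eq:event}, $\|v_k\|^2\ge|t\setminus k|\bmin^2/2$. Take $A\ge(a_3+2)/\epsilon'$. Then \eqref{eq:ratio}, \eqref{eq:low} and \eqref{eq:up} give, uniformly in $k\in\mathcal N\setminus\{t\}$,
\[
\frac{J_k'}{J_t}\le p^{o(1)\Delta_k}w_k\,e^{(1+\epsilon)W_a-2\epsilon'n\|v_k\|^2}\le p^{o(1)\Delta_k-(1+\delta)|a|-2|t\setminus k|}\,e^{(1+\epsilon)\min(W_a,\,2|a|\log p)},
\]
where $o(1)$ is nonrandom. By integrating \eqref{eq:tail}, the last exponential has expectation at most $C^{|a|}p^{4\epsilon|a|}$. The sum of the right side over $k\ne t$ thus has expectation at most $(1+p^{-1-\delta/4})^p(1+p^{-3/2})^p-1$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $u$ as in (B2), $\max_i|x_i^\top u|\le C(m_n^2\log p/n)^{1/2}\to0$. Since $|\psi'''|\le\psi''$, we have $D(u)=\{1+o(1)\}u^\top Hu/8$ uniformly. This proves the first claim.

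\citet{CL} assume bounded entries, standardized columns, the eigenvalue bound, fixed $s$, $\log n=O(\log p)$, $\log p=o(n)$, $m_n=O\{(n/\log p)^{1/4}\}$ and $\|\beta_0\|^2=O(\log p)$. So (B1), (B2) and (B5)(i) hold. They bound $\lambda_1$ and $U$ as we do, and take $\lambda_2^\rho\asymp n^{-1/2}p^{2+\delta_0}$ for some $\delta_0>0$. Then $(n\lambda_2/m_n)^\rho\ge p^{2+\delta_0}$ and $\log B_n\le(2+\delta_0)\log p+O(\log n)$. This gives (B4) with $\theta=1/2$ and any $\delta\le\delta_0/2$. Their beta-min condition implies
\[
\lambda_0n\bmin^2\ge(18+4\delta_0)\max(\log p,\ n/\log p),
\]
and the maximum is at least $\sqrt n$. For (B3) it suffices that $\lambda n\bmin^2\ge(1+\delta)(8+4\delta_0)\log p+C\log n$. This holds for $\delta$ small and $\lambda$ close to $\lambda_0$.
\end{proof}

From now on, put $V_i=\tilde y_ix_i^\top\beta_0/\gamma_n$. Under (G1) these variables are independent with density $2\phi(v)\psi'(\gamma_nv)$, which is bounded by $2\phi(v)$ and converges to the density of $V$.

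\begin{proof}[Proof of Theorem \ref{thm:size}(a)]
Take $\lambda$ and $c_1$ from Lemma \ref{lem:reg}. For any size bound that is at most $n$, Condition (G2) gives (B4) with $\theta$ close to one and new values of $\delta$ and $a_3$. These constants determine $A$. Put
\[
m'=\min\big\{m_n,\ \lfloor\min(c_1,1/A)\,n/\log p\rfloor\big\}.
\]
On the event of Lemma \ref{lem:reg}, Conditions (B1)--(B4) hold with $m'$ in place of $m_n$, provided $A'$ is large. Moreover, $s^2\le\|\beta_0\|^2\sum_{j\in t}\beta_{0,j}^{-2}=o(n\log p)$. Together with $s\log p=o(n)$, this gives $s^3=o(n^2)$. Hence $K_n(M)=O(1)$, and (B5)(ii) holds. Theorem \ref{thm:main} applies to every deterministic sequence of designs from these events, and so it applies uniformly over them. Thus $\sum_{k\ne t,\,|k|\le m'}J_k/J_t\toP0$.

It remains to treat $m'<|k|\le m_n$, where $|k|\log p\ge cn$. By \eqref{eq:Jt}, $J_t\ge e^{-o(n)}$ w.h.p. Since $-L_n(\beta_0)\le\sum_i(1+|x_i^\top\beta_0|)$, we also have $m_t(y)\ge e^{-Cn}$ w.h.p. There are at most $(ep/m_n)^{m_n}\le e^n$ models. By Lemma \ref{lem:nosep}, the region $\|\beta\|>T$ contributes at most $e^{n-cTn}$ to $\sum_km_k(y)$, w.h.p. This is negligible against $m_t(y)$ for a large constant $T$.

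On the ball $\|\beta\|\le T$ we have $\prod_{j\in k}\beta_j^{2r}\le(T^2/|k|)^{r|k|}$. The ball has volume at most $(CT^2/|k|)^{|k|/2}$, and $\Gamma(\rho|k|+\lambda_1)\le(C|k|)^{\rho|k|}$. By \eqref{eq:prior}, its prior probability is at most $(C/\lambda_2^\rho)^{|k|}$. Since $\E e^{\ell(u)}=1$, its expected contribution to $\sum_{m'<|k|\le m_n}J_k$ is at most
\[
\sum_{j\ge cn/\log p}(Cp^{-\delta})^j\le e^{-c'n}
\]
for some $c'>0$. Markov's inequality and $J_t\ge e^{-o(n)}$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}(b)]
Since $s=o(m_n^*)$, Lemma \ref{lem:nosep} gives $m_t(y)\le e^{-cn}$ w.h.p. It suffices to find, w.h.p., a model $k$ with $|k|\le m_n$ and $m_k(y)\ge e^{-o(n)}$.

Choose $\alpha\in\R$ and $\xi>0$ with $\E\{-\log\Phi(\alpha V-\xi)\}<(1+\epsilon/2)h(\gamma)$. Put $z_i=\alpha V_i-\xi$. By the law of large numbers, w.h.p.,
\[
-\sum_i\log\Phi(z_i)\le(1+\epsilon/2)h(\gamma)n\le n .
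\]
Lemma \ref{lem:sep} with $\sigma=\tilde y$ gives a unit vector $v$ with at most $\{1+\epsilon/2+o(1)\}m_n^*$ nonzero entries and $z_i+\tilde y_ix_i^\top v\ge0$ for all $i$. Let $k$ be the union of $t$ and the support of $v$, and put $\beta^*=\alpha\beta_0/\gamma_n+v\in\R^k$. Then
\[
|k|\le m_n,\qquad|k|\le Cn/\log p,\qquad\|\beta^*\|\le C,\qquad\min_i\tilde y_ix_i^\top\beta^*\ge\xi .
\]

Let $\mathcal C\subset\R^k$ be the cube with center $|k|^{1/2}\beta^*$ and half-side $\zeta=(\log p)^{-2}$. Put $\mathcal A=\{b\in\mathcal C:\min_i\tilde y_ix_i^\top b\ge\xi/2\}$. W.h.p., $\max_{i,j}x_{ij}^2\le9\log p$. Hoeffding's inequality then shows that a uniform point of $\mathcal C$ lies outside $\mathcal A$ with probability at most $n\exp(-c\log^3p)\le1/2$.

The average of $\{\log(|b_j|/\zeta)\}_-$ over $\mathcal C$ is at most $1$, so its average over $\mathcal A$ is at most $2$. By Jensen's inequality,
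\[
\int_{\mathcal A}\prod_{j\in k}b_j^{2r}\,db\ge\tfrac12(2\zeta)^{|k|}(\zeta e^{-2})^{2r|k|}.
\]
Under the prior given $k$, the vector $b=\beta/\sqrt\tau$ is independent of $\tau$ and has density $c_ke^{-b^\top Ub/2}\prod_{j\in k}b_j^{2r}$. Since $\|b\|^2\le C|k|$ on $\mathcal C$, the event $b\in\mathcal A$ has prior probability at least $(\zeta/C)^{(2r+1)|k|}=e^{-o(n)}$. The event $\tau\ge n$ has prior probability at least $c\min(1,\lambda_2/n)^{\lambda_1}=e^{-o(n)}$. On their intersection, $L_n(\beta)\ge-ne^{-\xi\sqrt n/2}\ge-1$. Hence $m_k(y)\ge e^{-o(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Put $N=n\bmin^2$, $\omega=s/N$ and $z_0=(\omega/n)^{1/2}=\sqrt s/(n\bmin)$. Both $N$ and $\omega$ are at least $A'\log p$. Let $k=t\cup\{l\}$ and $v=w-2e_l$. The entries of $Xv$ are independent $N(0,3)$ variables. They are uncorrelated with $X_t=(X_j)_{j\in t}$, and hence independent of $(X_t,y)$.

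As in the proof of Theorem \ref{thm:size}(a), Theorem \ref{thm:loc} applies with size bound $s$. So there is $M$ such that, w.h.p., the ball $n\|\beta-\beta_0\|^2\le Ms$ has probability at least $1/2$ under $\pi(\beta\mid t,y)$, and $\max_{j\in t}\|X_j\|^2\le2n$. We work on this event. Let $\nu$ be $\pi(\beta\mid t,y)$ conditioned on the ball. Both the event and $\nu$ depend only on $(X_t,y)$.

The map $(\beta,z)\mapsto\beta+zv$ from $\R^t\times\R$ to $\R^k$ has Jacobian $2$. By Jensen's inequality,
\begin{equation}\label{eq:shift}
\frac{m_k(y)}{m_t(y)}\ge\int_{z_0/2}^{z_0}\exp\Big[\E_\nu\Big\{L_n(\beta+zv)-L_n(\beta)+\log\frac{\pi(\beta+zv\mid k)}{\pi(\beta\mid t)}\Big\}\Big]dz .
\end{equation}
All bounds below are uniform in $z\in[z_0/2,z_0]$.

\emph{The likelihood.} Let $\bar\mu_i=\E_\nu\psi'(x_i^\top\beta)$. By independence, $(y-\bar\mu)^\top Xv=O_P(\sqrt n)=o_P(nz_0)$. Hence
\[
\E_\nu\{L_n(\beta+zv)-L_n(\beta)\}\ge z(y-\bar\mu)^\top Xv-z^2\|Xv\|^2/8\ge-\{3/8+o_P(1)\}nzz_0 .
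\]

\emph{The prior.} On the ball, $|Q(\beta+zv)-Q(\beta)|\le Cz\|\beta_0\|$. Therefore
\[
(\rho s+\lambda_1)\Big|\log\frac{Q(\beta+zv)}{Q(\beta)}\Big|\le\frac{Csz\|\beta_0\|}{\lambda_2}=\frac{C\|\beta_0\|^2}{\lambda_2}\,nzz_0=o(nzz_0).
\]
The ratio of the normalizing constants in \eqref{eq:prior}, times $Q(\beta+zv)^{-\rho}(2z)^{2r}$, is at least $p^{-C}$. Put $\eta=z/\sqrt s\le(nN)^{-1/2}$, and let $\xi=\beta_j$ with $\beta\sim\nu$ and $j$ uniform on $t$. Then
\[
\E_\nu\log\frac{\pi(\beta+zv\mid k)}{\pi(\beta\mid t)}\ge2rs\,\E\log|1+\eta/\xi|-o(nzz_0)-C\log p .
\]

\emph{The nonlocal factor.} Under $\pi(\beta\mid t,y)$, the density of one coordinate given the others is proportional to $x^{2r}e^{g(x)}$, where $g''\ge-n/2-(\rho s+\lambda_1)/\lambda_2\ge-n$. For each $x$, we therefore have $g\ge g(x)-1/2$ on an interval of length $n^{-1/2}$ with endpoint $x$. The normalizing integral is thus at least $cn^{-\rho}e^{g(x)}$. It follows that $\xi$ has density at most $Cn^\rho x^{2r}$.

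Also $\E(\xi-\bmin)^2\le M/n$, so $P(|\xi-\bmin|>\bmin/2)\le4M/N$. Since $\eta/\bmin\le1/N$, the positive part of $\log|1+\eta/\xi|$ has expectation at least $\{2/3-o(1)\}\eta/\bmin$. The negative part vanishes for $\xi>0$. Splitting the negative axis at $-x_0$, where $x_0=n^{-1/2}N^{-1/3}\ge2\eta$, bounds its expectation by
\[
\frac{2\eta}{x_0}\cdot\frac{4M}{N}+Cn^\rho\int_0^{x_0}x^{2r}\big(\log|1-\eta/x|\big)_-dx\le\frac{C\eta}{x_0N}+Cn^\rho\eta x_0^{2r}\le\frac{C\eta}{\bmin}N^{-1/6}.
\]
Here the integral over $[0,2\eta]$ is $C\eta^{2r+1}$ by scaling, and the logarithmic factor is at most $2\eta/x$ for $x\ge2\eta$. Since $s\eta/\bmin=nzz_0$ and $r\ge1$, we obtain $2rs\,\E\log|1+\eta/\xi|\ge\{4/3-o(1)\}nzz_0$.

W.h.p., the exponent in \eqref{eq:shift} is thus at least $nzz_0/2-C\log p\ge\omega/4-C\log p$, with $C$ independent of $A'$. Since $z_0\ge n^{-1/2}$, it follows that $m_k(y)/m_t(y)\toP\infty$ for $A'$ large.
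\end{proof}

\begin{lemma}\label{lem:reg}
Under (G1) there are constants $\lambda,c_1,C>0$ such that the following hold w.h.p.:
\begin{itemize}
\item[(i)] $\max_j\|X_j\|^2\le2n$;
\item[(ii)] $D(u)\ge\lambda n\|u\|^2/8$ for all $u\in\cU(c_1n/\log p)$ with $\|u\|\le1$;
\item[(iii)] $K_n(M)\le C[1+\{(M+1)s\}^{3/2}/n]$ for all $M$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is a chi-square tail bound, as $\log p=o(n)$.

For (ii), regard the $i$th summand of $D$ as a function of $z=x_i^\top u$. It increases as $z$ moves away from zero, and it is at least $\psi''(x_i^\top\beta_0)z^2/(8e)$ for $|z|\le1$. So for $0<\|u\|\le1$,
\[
D(u)\ge\frac{n\|u\|^2}{8e}F(u/\|u\|),\qquad F(v)=\frac1n\sum_i\psi''(x_i^\top\beta_0)\min\{(x_i^\top v)^2,1\}.
\]
For unit $v$, the events $|x_i^\top\beta_0|\le C$ and $|x_i^\top v|\ge c$ each have probability at least $3/4$. Hence $\E F(v)\ge c_2$ for a constant $c_2>0$. For the supremum over unit vectors with at most $j$ nonzero entries, symmetrization and contraction give $\E\sup|F-\E F|\le C(j\log p/n)^{1/2}$. This is at most $c_2/4$ for $j=s+c_1n/\log p$ with $c_1$ small. The bounded differences inequality then gives $\inf F\ge c_2/2$ w.h.p.

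For (iii), fix $k\supseteq t$ with $|k\setminus t|=j$. The supremum of $\|Xv\|_3$ over unit $v\in\R^k$ is at most $\sqrt\kappa$ times the $\ell_2\to\ell_3$ norm of an $n\times|k|$ standard Gaussian matrix. This norm is $1$-Lipschitz in the entries, and its mean is at most $C(n^{1/3}+|k|^{1/2})$ by Chevet's inequality. It exceeds its mean by $n^{1/3}+2(j\log p)^{1/2}$ with probability at most $p^{-2j}\exp(-n^{2/3}/2)$. A union bound over $k$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:nosep}
Assume (G1) and fix $\epsilon\in(0,1)$. There is $c>0$ such that, w.h.p., $L_n(\beta)\le-cn\max(1,\|\beta\|)$ for all $\beta$ with at most $m=\lfloor(1-\epsilon)m_n^*\rfloor$ nonzero entries.
\end{lemma}

\begin{proof}
Write $h=h(\gamma)$. We have $m=o(n)$ and $\log\binom pm\le m\log(ep/m)=\{1-\epsilon+o(1)\}hn$. By the tail bound for Gaussian operator norms and a union bound, w.h.p.\ all $m$-sparse $\beta$ satisfy
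\begin{equation}\label{eq:op}
\sum_i|x_i^\top\beta|\le\sqrt n\,\|X\beta\|\le Cn\|\beta\| .
\end{equation}

Fix $\beta$ with $\beta^\top\Sigma\beta=1$. Regressing $x_i^\top\beta$ on $x_i^\top\beta_0$ gives $\tilde y_ix_i^\top\beta=\alpha_1V_i+\alpha_2Z_i$. Here $\alpha_1^2+\alpha_2^2=1$, $\alpha_2\ge0$, and the $Z_i$ are independent standard normal variables, independent of $(V_i)_{i\le n}$. For $T>0$ put
\[
f_T(v;\alpha)=-\log\E\exp\{-T(\alpha_1v+\alpha_2Z_1)_-\}.
\]
Then $0\le f_T\le T(|v|+1)$, and $f_T$ is Lipschitz in $\alpha$ with constant $C_T(|v|+1)$.

As $T\to\infty$, $\E f_T(V;\alpha)$ increases to $\E\{-\log\Phi(\alpha_1V/\alpha_2)\}\ge h$ if $\alpha_2>0$, and to $\infty$ if $\alpha_2=0$. The open sets $\{\alpha:\E f_T(V;\alpha)>(1-\epsilon/4)h\}$ therefore increase with $T$ and cover the compact half circle. So one of them covers it, and we fix the corresponding $T$. By the law of large numbers and the Lipschitz bound, w.h.p.,
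\[
\inf_\alpha\sum_if_T(V_i;\alpha)\ge(1-\epsilon/3)hn .
\]
This event does not depend on $\beta$. On it, for $\xi=\epsilon h/(12T)$, Markov's inequality gives
\[
P\Big\{\sum_i(\tilde y_ix_i^\top\beta)_-\le2\xi n\ \Big|\ V_1,\dots,V_n\Big\}\le e^{2T\xi n-(1-\epsilon/3)hn}=e^{-(1-\epsilon/2)hn}.
\]

For each support of size $m$, take a net of $\{\beta:\beta^\top\Sigma\beta=1\}$ with small constant mesh. It has $C^m=e^{o(n)}$ points. A union bound over these nets, \eqref{eq:op} and homogeneity show that, w.h.p., $\sum_i(\tilde y_ix_i^\top\beta)_-\ge\xi n(\beta^\top\Sigma\beta)^{1/2}$ for all $m$-sparse $\beta$. Since $\psi(-x)\ge x_-$, this gives $L_n(\beta)\le-cn\|\beta\|$. Since $\psi(-x)\ge\log2-|x|$, \eqref{eq:op} also gives $L_n(\beta)\le-n\log2+Cn\|\beta\|$. The two bounds together prove the claim.
\end{proof}

For $z\in\R^n$, let $\Psi(z)=-\sum_i\log\Phi(z_i)$. If $g\sim N(0,I_n)$, then $e^{-\Psi(z)}$ is the probability that $z+g\ge0$ coordinatewise.

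\begin{lemma}\label{lem:step}
Let $b\ge2$ and $\Psi(z)>b+\log2$. There is $\alpha\in(0,1)$ such that, for $g\sim N(0,I_n)$,
\[
P\Big\{\Psi\Big(\frac{z+\alpha g}{\sqrt{1-\alpha^2}}\Big)\le\Psi(z)-b\Big\}\ge\frac{e^{-b}}{16b}.
\]
\end{lemma}

\begin{proof}
Let $Y_\alpha=\Psi(z)-\Psi\{(z+\alpha g)/\sqrt{1-\alpha^2}\}$. Since $\E\Phi\{(z_i+\alpha g_i)/\sqrt{1-\alpha^2}\}=\Phi(z_i)$, we have $\E e^{Y_\alpha}=1$. So $F_\alpha(x)=e^xP(Y_\alpha\ge x)$ is a probability density on $\R$. It is log-concave, because the set $\{(g,x):Y_\alpha\ge x\}$ is convex and marginals of log-concave functions are log-concave \citep{Pre}.

The integral $\int_{-\infty}^bF_\alpha=\E\min(e^{Y_\alpha},e^b)$ is continuous in $\alpha$ and equals $1$ at $\alpha=0$. As $\alpha\to1$, we have $e^{Y_\alpha}\to e^{\Psi(z)}1\{z+g\ge0\}$ almost surely, so the integral tends to $e^{b-\Psi(z)}<1/2$. Hence we may choose $\alpha$ so that $b$ is the median of $F_\alpha$.

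A log-concave density has a nondecreasing hazard rate. For $x\le b$, this gives $F_\alpha(x)\le F_\alpha(x)/\int_x^\infty F_\alpha\le2F_\alpha(b)$. Using also $F_\alpha(x)\le e^x$ for $x\le-2$, we get $1/2\le e^{-2}+2(b+2)F_\alpha(b)$. Hence $F_\alpha(b)\ge1/(16b)$.
\end{proof}

\begin{lemma}\label{lem:sep}
Assume (G1), and let $b_n=\log\{p/(n\log^3p)\}=\{1+o(1)\}\log(p/n)$. W.h.p., the following holds for all $\sigma\in\{-1,1\}^n$ and all $z$ with $\Psi(z)\le n$. There is a unit vector $v$, with at most $1+\Psi(z)/(b_n-1)$ nonzero entries, such that $z_i+\sigma_ix_i^\top v\ge0$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mathcal Z=(n^{-3}\mathbb Z\cap[-n,n])^n$. Call $\bar z\in\mathcal Z$ terminal if $\Psi(\bar z)\le b_n+\log2$. In that case put $\alpha(\bar z)=1$ and $\mathcal G(\bar z)=\{g:\bar z+g\ge0\}$. Otherwise, let $\alpha(\bar z)$ and $\mathcal G(\bar z)$ be the number and the set of vectors $g$ given by Lemma \ref{lem:step} with $b=b_n$. In both cases the standard Gaussian measure of $\mathcal G(\bar z)$ is at least $e^{-b_n}/(16b_n)\ge n\log^2p/(16p)$.

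We use the following case of Theorem 1(i) of \citet{CDP}. If $g_1,\dots,g_d$ are jointly Gaussian, each $N(0,I_n)$, with joint covariance at most $\kappa I$, then
\[
\E\prod_jf_j(g_j)\le\prod_j\{\E f_j(g_j)^\kappa\}^{1/\kappa}
\]
for all nonnegative measurable $f_j$. This applies to the coordinatewise products $\sigma\circ X_j$, whose joint covariance is $\Sigma\otimes I_n$. Fix $\bar z$, $\sigma$ and a set $\mathcal J$ of $n$ indices. The probability that no $j\notin\mathcal J$ has $\sigma\circ X_j\in\mathcal G(\bar z)$ is at most
\[
\{1-n\log^2p/(16p)\}^{(p-n)/\kappa}\le e^{-cn\log^2p}.
\]
There are at most $e^{Cn\log p}$ triples $(\bar z,\sigma,\mathcal J)$. So, w.h.p., such a column exists for every triple. We work on this event.

Start from $z^{(0)}=z$, and suppose that $z^{(l-1)}$ has been constructed with $\Psi(z^{(l-1)})\le n$. Its coordinates are then at least $-\sqrt{2n}$. Let $\bar z$ be the coordinatewise largest point of $\mathcal Z$ with $\bar z\le z^{(l-1)}$. Since $|(\log\Phi)'(x)|\le|x|+1$,
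\[
\Psi(\bar z)-\Psi(z^{(l-1)})\le n\{n^{-3}(n+1)-\log\Phi(n)\}\le1 .
\]
Choose an unused index $j_l$ with $g_l=\sigma\circ X_{j_l}\in\mathcal G(\bar z)$, and put $\alpha_l=\alpha(\bar z)$. If $\bar z$ is terminal, stop. Otherwise put $z^{(l)}=(\bar z+\alpha_lg_l)/(1-\alpha_l^2)^{1/2}$, so that $\Psi(z^{(l)})\le\Psi(z^{(l-1)})-(b_n-1)$.

Since $\Psi\ge0$, the procedure stops after $d\le1+\Psi(z)/(b_n-1)\le n$ steps. In particular, an unused index is always available. Put $\chi_l=\prod_{i\le l}(1-\alpha_i^2)^{1/2}$ with $\chi_0=1$. Let $v_{j_l}=\chi_{l-1}\alpha_l$, and let all other entries of $v$ be zero. Because $\alpha_d=1$, we have $\|v\|^2=\sum_{l\le d}(\chi_{l-1}^2-\chi_l^2)=1$. Rounding only lowers coordinates, so
\[
\chi_lz^{(l)}\le\chi_{l-1}z^{(l-1)}+v_{j_l}g_l\quad(l<d),\qquad0\le\chi_{d-1}z^{(d-1)}+v_{j_d}g_d .
\]
Adding these inequalities gives $z+\sigma\circ Xv\ge0$.
\end{proof}

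\end{document}
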